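# Minimax Theory for the Smooth Covariance in the Factor-augmented Smoothing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factor-augmented smoothing model, each observed curve is the sum of a smooth random function, a few latent factors with unknown loadings, and white noise. We ask how well the covariance of the smooth function can be estimated. We assume $n$ independent curves on a common grid of $p$ points, bounded kurtosis, a bounded number of pervasive factors, and a known noise variance and smoothness class. The smoothness of the curves and the roughness of the loadings may vary arbitrarily across frequency bands. Under mild conditions on the sizes of the bands and of the loadings, we determine the minimax risk up to one logarithmic factor. We also give necessary and sufficient conditions, with no logarithmic gap, for consistency and for root-$n$ consistency. For curves of Sobolev smoothness $s$ and loadings of regularity $0<t<s$, the exact rate is
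$$n^{-1/2}+p^{-(s-t)}+(np)^{-(s-t)/\max(2s,\;s+t+1/2)}.$$
For curves in a known finite basis and $p\asymp n$, consistency is possible exactly when the spike that the factors leave in the smoothing residuals is of larger order than $n^{-1/4}$. This is far below the size at which a spike appears in a scree plot. The estimator is a chain of instrumental variable regressions. It adapts to the number and roughness of the factors when the information in the loadings is large compared with the number of bands.

## 1 Introduction

Functional data analysis treats each observation as a smooth random curve (Ramsay & Silverman 2005). Most of its methods, beginning with principal component analysis, rest on the covariance function of the curves. This function must be estimated from discrete and noisy readings. Errors that are correlated along a curve are easily mistaken for part of it.

Gao, Shang & Yang (2021) described such errors by the factor-augmented smoothing model (FASM),
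$$Y_{ij}=\mathcal X_i(u_j)+a_j^\top f_i+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p.$$
Here $\mathcal X_i$ is smooth, $f_i\in\mathbb R^r$ is a latent factor, the loadings $a_j$ are unknown, and $\epsilon_{ij}$ is white noise. The factor term is meant to absorb systematic errors, basis misspecification and jumps. Their theory concerns the coefficients of $\mathcal X_i$ in a known finite basis, with loadings well separated from that basis. They point out that the covariance function of $\mathcal X_i$ is the main object when the signal is the focus. However, their covariance estimator and their spline extension are examined only numerically.

For independent errors, minimax results on the covariance function and its eigenelements are given by Berger & Holzmann (2024), Bourarach et al. (2026), Holzmann & Wilk (2026) and Yan & Yao (2026). Hörmann & Jammoul (2022) use a factor model for the signal itself, and Agarwal, Negahban & Wainwright (2012) separate low-rank from sparse matrices. The closest decomposition result is that of Descary & Panaretos (2019). They separate a finite-rank analytic covariance from a banded one, and prove identifiability and consistency. In the FASM the smooth part may have infinite rank and finite smoothness, and the contamination is not banded. To our knowledge, no minimax theory exists for its covariance.

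We provide such a theory for independent curves with bounded kurtosis, a bounded number of pervasive factors, and a known noise variance and smoothness class. The lower bounds also need the mild size conditions of Assumption 3. There are three main findings.

1. The problem is governed by one explicit increasing function $J$, computed from the smoothness of the curves and the roughness of the loadings. The minimax risk is
$$n^{-1/2}+\sqrt{J(1/n)}+\max_{1/n\le\lambda\le1}\sqrt{J(\lambda)\,J\{1/(n\lambda)\}},$$
up to a logarithmic factor in the last term.
2. Consistent estimation is possible if and only if $J(n^{-1/2})\to0$. Root-$n$ estimation is possible if and only if $J(1/n)=O(1/n)$. For Sobolev classes and finite bases, the rates are exact up to constants.
3. If $1/J(1/n)$ is large compared with the number of frequency bands, the upper bound is attained in probability without knowing the number or the roughness of the factors. If $J(1/n)=o(1/n)$, a cross-fitted version of the estimator is asymptotically equivalent to the noise-corrected sample covariance of data that contain no factors.

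Several ingredients have precedents. Instrumental variables were brought into factor analysis by Madansky (1964). Our high frequencies act as approximate negative controls in the sense of Gagnon-Bartsch & Speed (2012), and fine-scale variation plays a similar role in spatial confounding (Paciorek 2010). The cost of learning an unknown direction has the form found by Cai & Zhang (2018). The elbow in the Sobolev rate resembles that for quadratic functionals (Bickel & Ritov 1988). The lower bound uses two fuzzy hypotheses (Tsybakov 2009) and a Hermite expansion in the spirit of Schramm & Wein (2022).

Section 2 gives three examples, and Section 3 states the model and the estimator. Section 4 contains the minimax bounds. Adaptation is treated in Section 5 and inference in Section 6, and Section 7 concludes. All proofs are in the Appendix.

## 2 Motivation

### 2.1 Loadings with jumps or kinks

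Suppose that the curves have two square-integrable derivatives, and that each is contaminated by a jump of random height at a common location. The Fourier coefficients of the loading decay like $k^{-t-1/2}$ with $t=1/2$. A kink gives $t=3/2$.

Over loadings at least this rough, Corollary 2 shows that the root-$n$ rate needs $p\gtrsim n^{1/3}$ in the first case and $p\gtrsim n^3$ in the second. When $p\asymp n$, the best rate in the second case is $n^{-1/4}$. The less visible contamination is the more harmful one.

### 2.2 Loadings close to the span of the basis

Suppose that the curves lie in the span of a known finite basis, and that there is one factor. The smoothing residuals then follow a spiked covariance model. The size $\omega$ of the spike is the squared norm of the residual of the loading vector, divided by the noise variance. The setting of Gao et al. (2021) corresponds to $\omega\asymp p$.

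When $p\asymp n$ and $\omega$ is below a positive constant, the leading residual eigenvalue does not separate from the bulk (Baik & Silverstein 2006). The factor can still distort the covariance of the smoothed curves by an amount of order one. Corollary 2 shows that this distortion can be removed if and only if $n^{1/4}\omega\to\infty$.

### 2.3 Two ways of confusing a factor with the signal

Let the signal be a smooth function multiplied by a Gaussian score. Rotating this score with a Gaussian factor leaves the law of the data unchanged, but adds a multiple of the loading to the function. If only a smooth approximation to the loading is added, the signal stays smooth and the law changes very little. The *direction* of the loading is therefore uncertain.

We may also shrink the low frequencies of the loading and inflate its high frequencies. The covariance between these two ranges is preserved, and the signal can absorb the change at low frequencies. The *size* of the loading is therefore uncertain as well. These two effects produce the two nonparametric terms in the rate.

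## 3 Model specification and estimation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$th largest singular value.

### 3.1 Model statement

Divide $(Y_{i1},\dots,Y_{ip})$ by $\sqrt p$ and express it in a fixed orthonormal basis of $\mathbb R^p$, such as the discrete Fourier basis. The model becomes
$$y_i=x_i+Af_i+\xi_i,\qquad \operatorname{cov}(x_i)=K,\quad \operatorname{cov}(f_i)=I_r,\quad \operatorname{cov}(\xi_i)=\varepsilon^2I_p,$$
where $\varepsilon^2=\sigma^2/p$ and $\sigma^2$ is the variance of $\epsilon_{ij}$. The target is $K$. With this scaling, $\|K\|_F$ is the $L^2$ norm of the covariance function on the grid.

Partition the coordinates into bands $0,1,\dots,m$, with $m\ge1$. Band $j$ has $d_j$ coordinates and coordinate projection $\Pi_j$. Fix $b_0=1$ and $b_1,\dots,b_m\in[0,1]$, and let $g=(g_1,\dots,g_m)$ be a nonnegative vector.

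**Identification Condition 1.**

(i) $\sum_{j=0}^m b_j^{-2}\operatorname{tr}(\Pi_jK)\le1$. If $b_j=0$, we require $\Pi_jK=0$ and omit the term.

(ii) $A^\top\Pi_jA\succeq g_jI_r$ for $j=1,\dots,m$.

Part (i) defines smoothness. With dyadic bands and $b_j=2^{-js}$, it is the discrete form of a bound on the expected squared Sobolev norm of order $s$. Part (ii) says how rough the loadings are, and we call $g$ the *profile*.

### 3.2 Estimation

For $\lambda>0$ and $q\ge0$, define
$$\varphi_{j\lambda}(q)=\frac{q}{(b_j^2+\lambda\varepsilon^2)q+\lambda d_j\varepsilon^4/n},\qquad h_{j\lambda}(q)=q\,\varphi_{j\lambda}(q),$$
$$D_\lambda=\sum_{j=1}^m\varphi_{j\lambda}(g_j)\Pi_j,\qquad J(\lambda)=J_g(\lambda)=\Big\{1+\sum_{j=1}^mh_{j\lambda}(g_j)\Big\}^{-1}.$$
The function $J$ is continuous and nondecreasing, and $J(\lambda)/\lambda$ is nonincreasing. For $g_j>0$ we have
$$h_{j\lambda}(g_j)=\frac1{\beta_j^2+\lambda\nu_j^2},\qquad \beta_j^2=\frac{b_j^2}{g_j},\qquad \nu_j^2=\frac{\varepsilon^2}{g_j}+\frac{d_j\varepsilon^4}{ng_j^2}.\tag{1}$$

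A filter $W\in\mathbb R^{p\times r}$ with $A^\top W=I_r$ gives a proxy $W^\top y=f+W^\top x+W^\top\xi$ for the factor. If the filter uses band $j$ only, $\beta_j$ measures the leakage of the signal into the proxy, and $\nu_j$ measures its noise. The second term of $\nu_j^2$ is the cost of learning the filter. The value $J(\lambda)$ is the combination of leakage and noise that we reach by pooling the bands, when the noise has weight $\lambda$.

Put
$$\rho_1=\sqrt{J(1/n)},\qquad \rho_2=\max_{1/n\le\lambda\le1}\sqrt{J(\lambda)J\{1/(n\lambda)\}},$$
$$\bar\rho=\rho_1+\min\{\sqrt n\,\rho_1^2,\ \rho_2\log(e/\rho_2)\}.$$

Take $n$ to be a multiple of six, and split the curves into six equal subsamples. Let $S_k$ be the average of $y_iy_i^\top$ over the $k$th subsample, minus $\varepsilon^2I_p$. The matrices $S_1$ and $S_2$ are reserved for Section 5. The constant $M$ below is that of Section 4.1.

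**Algorithm 1** (input $g$ and $r$).

1. Let $V$ contain the $r$ leading left singular vectors of $S_3D_{1/n}S_4$.
2. Define the filters $W_\lambda=D_\lambda S_5V+\gamma V$, where $\gamma=256M$.
3. Choose a ladder $\lambda_0<\dots<\lambda_\ell$ as follows.
   - If $\sqrt n\rho_1^2\le\rho_2\log(e/\rho_2)$, take $\ell=0$ and $\lambda_0=1/n$.
   - Otherwise start at $\lambda=n^{-1/2}$. While $J(\lambda)>2\max(\rho_1,\rho_2)^2$, move to a point of $[1/n,\lambda]$ at which $J$ is halved. List the points visited in increasing order.
4. Put $L_0=S_6W_{\lambda_0}$. For $k=0,\dots,\ell-1$, put $\mu_k=1/(n\lambda_k)$ and
$$L_{k+1}=L_k\,(W_{\mu_k}^\top S_6W_{\lambda_k})^{-1}\,W_{\mu_k}^\top S_6W_{\lambda_{k+1}}.$$
5. Output
$$\hat K=S_6-L_\ell\,(W_{\lambda_\ell}^\top S_6W_{\lambda_\ell})^{-1}L_\ell^\top.$$
If this matrix is undefined or has Frobenius norm above 2, output $\hat K=0$.

**Remark 1.** A filter with $\lambda$ near $1/n$ has little leakage and finds the direction of the loadings. Its proxy may be too noisy for its variance to be estimated. That task calls for $\lambda=n^{-1/2}$. Step 4 carries the normalization from the first filter to the second. Each step is an instrumental variable regression, with $W_{\mu_k}^\top y$ as the instrument.

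## 4 Asymptotic theory

### 4.1 Assumptions

Fix $M\ge3$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $M$.

**Assumption 1.** The triples $(x_i,f_i,\xi_i)$ are independent and identically distributed, with independent mean-zero components. Every linear functional $w$ of $(x_i,f_i,\xi_i)$ satisfies $\mathbb Ew^4\le M(\mathbb Ew^2)^2$. The variance $\sigma^2\in(0,M]$ is known.

An unknown mean function can be removed by passing to $(y_{2i}-y_{2i-1})/\sqrt2$.

**Assumption 2.** $r\ge1$, $A^\top A\succeq M^{-1}I_r$ and $\|A\|_F^2\le M$.

This is the usual pervasiveness condition, and it implies $r\le M^2$. It concerns the whole loading matrix, so the part outside band 0 may be arbitrarily small.

Let $\mathcal P(g)$ be the class of laws with $r$ factors that satisfy Identification Condition 1 and Assumptions 1 and 2. The minimax risk is
$$\mathcal R(g)=\inf_{\check K}\sup_{\mathcal P(g)}\mathbb E\|\check K-K\|_F.$$
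The last assumption is needed only for lower bounds.

**Assumption 3.** $\sum_jg_j\le1$, $d_j\ge2r+j$ for $0\le j\le m$, and $M\ge M_0r$, where $M_0$ is a sufficiently large numerical constant.

### 4.2 Asymptotic properties

The first two theorems hold for all $n$ and $p$.

**Theorem 1.** The estimator of Algorithm 1 satisfies
$$\sup_{\mathcal P(g)}\mathbb E\|\hat K-K\|_F\le C\,(n^{-1/2}+\bar\rho).$$

**Theorem 2.** Under Assumption 3, every estimator $\check K$ satisfies
$$\sup_{\mathcal P(g)}\mathbb P\big\{\|\check K-K\|\ge c\,(n^{-1/2}+\rho_1+\rho_2)\big\}\ge\frac13.$$
This remains true if the supremum is restricted to Gaussian laws.

The bounds differ by at most a factor $\log(e/\rho_2)$ in one term. They apply to both the operator norm and the Frobenius norm. The logarithm plays no part in the following results.

**Corollary 1.** Consider a sequence of problems satisfying Assumption 3, with $M$ fixed and $n\to\infty$.

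(i) $\mathcal R(g)\to0$ if and only if $J(n^{-1/2})\to0$.

(ii) $\mathcal R(g)=O(n^{-1/2})$ if and only if $J(1/n)=O(1/n)$.

**Corollary 2.** Let Assumption 3 hold, with $M$ and $\sigma$ fixed.

(i) Suppose that $d_j\asymp2^j$, $2^m\asymp p$, $b_j=2^{-js}$ and $g_j\asymp2^{-2jt}$, for fixed $0<t<s$. Then
$$\mathcal R(g)\asymp n^{-1/2}+p^{-(s-t)}+(np)^{-(s-t)/\max(2s,\;s+t+1/2)}.$$
In particular, the root-$n$ rate holds if and only if
$$p\gtrsim n^{\max(1,\;2t,\;3t-s+1/2)/\{2(s-t)\}}.$$

(ii) Suppose that $m=1$, $b_1=0$ and $g_1=\omega\varepsilon^2>0$. Then
$$\mathcal R(g)\asymp\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac1\omega+\frac{d_1}{n\omega^2}\Big)\Big\}.$$

Part (i) covers Section 2.1. Part (ii) covers Section 2.2, with band 0 equal to the span of the basis.

**Remark 2.** Suppose that $b_j$, $d_j$ and $g_j$ are fixed sequences and that $n,p,m\to\infty$. Then $1/J(n^{-1/2})\to1+\sum_jg_j/b_j^2$. Consistency is thus possible exactly when $\sum_jg_j/b_j^2=\infty$, that is, when the profile forces the loadings to have infinite smoothness norm in the limit. The case $g=0$ shows that independence and pervasiveness alone do not suffice.

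**Remark 3.** The maximum in $\rho_2$ cannot be replaced by the values at $\lambda=1/n$ and $\lambda=n^{-1/2}$. Fix $p$ and $\sigma$, and take $m=2$, $g_1=n^{-1/5}$, $b_1^2=n^{-3/5}$, $g_2=n^{-2/5}$ and $b_2=0$. Then
$$J(\lambda)\asymp\min(1,\ n^{-2/5}+\lambda n^{1/5},\ \lambda n^{2/5}).$$
Both $\rho_1$ and $J(n^{-1/2})$ are of order $n^{-3/10}$. The choice $\lambda=n^{-4/5}$ gives $\rho_2\gtrsim n^{-1/5}$.

## 5 Extending the method to unknown profiles

The inputs of Algorithm 1 can be estimated from the two reserved subsamples. For a threshold $\Upsilon$, define
$$\hat g^{(k)}_j=\sigma_k(S_1\Pi_jS_2),\qquad \hat r=\max\{k:\ J_{\hat g^{(k)}}(1/n)\le1/\Upsilon\}.$$
The *adaptive estimator* is the output of Algorithm 1 with input $\hat g^{(\hat r)}$ and $\hat r$. It is set to zero if no $k$ qualifies.

**Theorem 3.** For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$ and $M$, with the following property. Suppose that the law belongs to $\mathcal P(g)$, that $n\ge C_\alpha$, and that
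$$C_\alpha m\le\Upsilon\le\{C_\alpha J_g(1/n)\}^{-1}.$$
Then, with probability at least $1-\alpha$, we have $\hat r=r$ and the adaptive estimator satisfies
$$\|\hat K-K\|_F\le C_\alpha(n^{-1/2}+\bar\rho).$$

In Corollary 2(i), $m\asymp\log p$ and $1/J_g(1/n)$ is at least a positive power of $p$. For large $n$ and $p$, the single choice $\Upsilon=\log^2p$ therefore attains the minimax rate in probability for every fixed $t\in(0,s)$.

## 6 Statistical inference on the smooth covariance

An observer who knew the factor term could use
$$K^{\rm or}=\frac1n\sum_{i=1}^n(x_i+\xi_i)(x_i+\xi_i)^\top-\varepsilon^2I_p.$$
Let $\bar K$ be the average of $\hat K$ over the six cyclic permutations of the subsamples.

**Theorem 4.** Consider laws in $\mathcal P(g)$ with $M$ fixed, $n\to\infty$ and $nJ_g(1/n)\to0$. Then $\sqrt n\,\|\bar K-K^{\rm or}\|_F\to0$ in probability. The same holds for the adaptive estimator if $\Upsilon/m\to\infty$ and $\Upsilon J_g(1/n)\to0$.

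Consequently, the eigenvalues of $\bar K$ and $K^{\rm or}$ differ by $o_p(n^{-1/2})$. The same holds, up to sign, for eigenvectors whose population eigenvalues are separated by a fixed gap. Root-$n$ limit theorems for factor-free data thus carry over. By Corollary 1(ii), the root-$n$ rate is unattainable when $nJ_g(1/n)\to\infty$ and Assumption 3 holds.

## 7 Conclusion and future work

Under our assumptions, the function $J$ decides when the smooth covariance can be separated from a factor term, and how accurately. Several questions remain. We have not closed the logarithmic gap for general profiles. The noise variance and the smoothness class are treated as known, and the loss is measured on the grid. A profile credits a band only with the roughness of its weakest factor direction, so sharper results should hold when different factors occupy different bands. We have not studied the estimator numerically.

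## References

Agarwal, A., Negahban, S. & Wainwright, M. J. (2012), Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions, *Ann. Statist.* 40, 1171–1197.

Baik, J. & Silverstein, J. W. (2006), Eigenvalues of large sample covariance matrices of spiked population models, *J. Multivariate Anal.* 97, 1382–1408.

Berger, M. & Holzmann, H. (2024), Optimal rates for estimating the covariance kernel from synchronously sampled functional data, arXiv:2407.13641.

Bickel, P. J. & Ritov, Y. (1988), Estimating integrated squared density derivatives, *Sankhyā A* 50, 381–393.

Bourarach, N., Picard, F., Rivoirard, V. & Roche, A. (2026), Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes, arXiv:2605.06417.

Cai, T. T. & Zhang, A. (2018), Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, *Ann. Statist.* 46, 60–89.

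Descary, M.-H. & Panaretos, V. M. (2019), Functional data analysis by matrix completion, *Ann. Statist.* 47, 1–38.

Gagnon-Bartsch, J. A. & Speed, T. P. (2012), Using control genes to correct for unwanted variation in microarray data, *Biostatistics* 13, 539–552.

Gao, Y., Shang, H. L. & Yang, Y. (2021), Factor-augmented smoothing model for functional data, arXiv:2102.02580.

Holzmann, H. & Wilk, K. (2026), Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components, arXiv:2607.01931.

Hörmann, S. & Jammoul, F. (2022), Consistently recovering the signal from noisy functional data, *J. Multivariate Anal.* 189, 104886.

Madansky, A. (1964), Instrumental variables in factor analysis, *Psychometrika* 29, 105–113.

Paciorek, C. J. (2010), The importance of scale for spatial-confounding bias and precision of spatial regression estimators, *Statist. Sci.* 25, 107–125.

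Ramsay, J. O. & Silverman, B. W. (2005), *Functional Data Analysis*, 2nd edn, Springer.

Schramm, T. & Wein, A. S. (2022), Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50, 1833–1858.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Yan, S. & Yao, F. (2026), Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

## Appendix A

Appendix A proves the theorems and corollaries. The upper bounds follow from Proposition 1 in Appendix B, which compares $\hat K$ with a factor-free estimator. The lower bound formalizes Section 2.3 and uses Lemma 3. The lemmas are in Appendix C.

### Notation and basic facts

Put $z=x+\xi$, and let $\hat{\mathbb E}$ denote the average over one subsample. Let $\tilde K=\hat{\mathbb E}zz^\top-\varepsilon^2I$, computed on the sixth subsample. Identification Condition 1(i) gives $K\preceq\sum_jb_j^2\Pi_j$ and $\operatorname{tr}K\le1$. Hence $\mathbb E\|y\|^2\le C$.

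If the random vectors $v$ and $w$ are linear in $(x,f,\xi)$, Assumption 1 and the Cauchy–Schwarz inequality, applied entrywise, give
$$\mathbb E\|\hat{\mathbb E}vw^\top-\mathbb Evw^\top\|_F^2\le\frac{6M}n\,\mathbb E\|v\|^2\,\mathbb E\|w\|^2.\tag{2}$$

Each $S_k$ has the form $S=\hat AA^\top+N$, where $\hat A=\hat{\mathbb E}yf^\top$ and $N=\hat{\mathbb E}yz^\top-\varepsilon^2I$. We have $\mathbb EN=K$. By (2), $\mathbb E\|\hat A-A\|_F^2\le C/n$ and
$$\mathbb E(N-K)^\top(N-K)\preceq\frac Cn(K+\varepsilon^2I),\qquad \mathbb EN^\top N\preceq C\Big(K+\frac{\varepsilon^2}nI\Big).\tag{3}$$

The weights satisfy $\varphi_{j\lambda}(q)(b_j^2+\lambda\varepsilon^2)\le1$ and $\lambda d_j\varepsilon^4\varphi_{j\lambda}(q)^2/n\le h_{j\lambda}(q)$. Therefore
$$D_\lambda^{1/2}(K+\lambda\varepsilon^2I)D_\lambda^{1/2}\preceq I,\qquad \operatorname{tr}(D_\lambda K)\le1,\qquad \frac{\lambda\varepsilon^4}n\|D_\lambda\|_F^2\le\frac1{J(\lambda)}.\tag{4}$$

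Let $\Lambda\subset[1/n,1]$ consist of the points $\lambda_k$ and $\mu_k$ used by Algorithm 1. Since $J(\lambda)/\lambda$ is nonincreasing, $\lambda_{k+1}\ge2\lambda_k$. For the same reason, $J(\lambda)\le\sqrt{J(\lambda)}\le\sqrt{n\lambda}\,\rho_1$ on $\Lambda$. Summing two geometric series gives
$$\sum_{\lambda\in\Lambda}\frac{J(\lambda)}{n\lambda}\le7\rho_1.\tag{5}$$

Finally, call an input $g$ *$\kappa$-valid* if
$$1+\lambda_{\min}(A^\top D_\lambda A)\ge\kappa/J_g(\lambda)\quad\text{for all }\lambda\in[1/n,1].$$

### Proof of Theorem 1

Identification Condition 1(ii) makes $g$ 1-valid. By (2), $\mathbb E\|\tilde K-K\|_F\le Cn^{-1/2}$. Since $\|\hat K-K\|_F\le3$ always, the theorem follows from Proposition 1. ∎

### Proof of Theorem 2

All laws below are Gaussian, and all constants are numerical. It suffices to prove the bound for each of the three terms separately.

*Reduction to one factor.* Reserve $r-1$ coordinates in each band. Let each of columns $2,\dots,r$ of $A$ use its own reserved coordinate in every band, with entry $1$ in band 0 and $\sqrt{g_j}$ in band $j$. The matrix $K$ and the first column $a$ of $A$ will be supported on the remaining coordinates.

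The reserved coordinates are then independent of the others and have a fixed law, so they can be discarded. All the matrices $A^\top\Pi_jA$ are diagonal. Band $j$ retains $d_j'\ge\max(d_j/2,\,j+2)$ coordinates. Let $u$ and $u'$ be two of the retained coordinate vectors in band 0.

*The term $n^{-1/2}$.* Fix an admissible $A$, and compare $K=\frac12uu^\top$ with $K=(\frac12+cn^{-1/2})uu^\top$. The Kullback–Leibler divergence between the laws of the data is at most that between the laws of $(x_i)_{i\le n}$, which is at most $Cc^2$. The two-point method gives the claim for small $c$.

*Priors.* Ignore the bands $j\ge1$ with $g_j=0$. For each other band $j\ge1$, choose a vector $\alpha_j$ on its retained coordinates, independently across bands:

- if $ng_j\ge d_j\varepsilon^2$, let $\alpha_j$ be fixed, with $\|\alpha_j\|^2=4g_j$;
- otherwise, let its entries be independent $N(0,C_0g_j/d_j')$.

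We have $\mathbb P(\chi^2_d\le qd)\le(eq)^{d/2}$ for $q<1$. Hence, for large $C_0$, all the inequalities $\|\alpha_j\|^2\ge4g_j$ hold together with probability at least $29/30$. Also $\mathbb E\|\alpha_j\|^2\le C_0g_j$, so $\sum_j\|\alpha_j\|^2\le30C_0$ with probability at least $29/30$.

For a vector $v$ with independent Gaussian entries, put
$$\eta(v)=\sum_k\{(\mathbb Ev_k)^2+n(\operatorname{var}v_k)^2\}.$$
In both cases above, (1) gives $\eta(\alpha_j/\varepsilon)\le C/\nu_j^2$.

Let $\mathcal H_\lambda=\{j\ge1:\beta_j^2<\lambda\nu_j^2\}$ and $\|v\|_b^2=\sum_jb_j^{-2}\|\Pi_jv\|^2$. In (1), we have $h_{j\lambda}(g_j)\ge1/(2\lambda\nu_j^2)$ on $\mathcal H_\lambda$, and $h_{j\lambda}(g_j)\ge1/(2\beta_j^2)$ off it. Therefore
$$\eta\Big(\sum_{j\in\mathcal H_\lambda}\alpha_j/\varepsilon\Big)\le\frac{C\lambda}{J(\lambda)},\qquad \mathbb E\Big\|u+\sum_{j\notin\mathcal H_\lambda}\alpha_j\Big\|_b^2\le\frac C{J(\lambda)}.\tag{6}$$

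*The term $\rho_1$.* Take $\lambda=1/n$ and $\theta=c\rho_1$, and put
$$v_1=u',\qquad v_2=u+\sum_{j\notin\mathcal H_\lambda}\alpha_j,\qquad v_3=\sum_{j\in\mathcal H_\lambda}\alpha_j.$$
The two hypotheses are
$$a^\pm=\mp\theta v_1+v_2+v_3,\qquad K^\pm=\tfrac14v_1v_1^\top+(\tfrac12v_1\pm2\theta v_2)(\tfrac12v_1\pm2\theta v_2)^\top.$$
The sum in Identification Condition 1(i) equals $\frac12+4\theta^2\|v_2\|_b^2$. By (6), it is at most 1 with probability at least $29/30$ when $c$ is small.

Given the $\alpha_j$, the covariance of $y$ is $\varepsilon^2I+\frac14v_1v_1^\top+\sum_{k,l}R^\pm_{kl}v_kv_l^\top$, where
$$R^\pm=\begin{pmatrix}\frac14+\theta^2&0&\mp\theta\\0&1+4\theta^2&1\\\mp\theta&1&1\end{pmatrix}\succeq0.$$
Divide the coordinate $u'$ by $(\varepsilon^2+\frac14)^{1/2}$ and the other coordinates by $\varepsilon$. The $v_k$ are supported on fixed disjoint sets of coordinates. Lemma 3 therefore applies to the rescaled vector $v_1+v_2+v_3$, with $R^\pm$ expanded to a block-constant matrix.

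Only the $(1,3)$ and $(3,1)$ blocks differ, and the rescaled $v_1$ has $\eta\le4$. By (6), the two mixtures satisfy
$$\mathrm{TV}^2\le Cn\theta^2\lambda/J(\lambda)=Cc^2.$$
The entry $u'^\top K^\pm u=\pm\theta$ is nonrandom under each hypothesis.

*The term $\rho_2$.* Choose $\lambda\le\mu$ with $\lambda\mu=1/n$ attaining the maximum in $\rho_2$, and put $\theta=c\rho_2$. Then $\mathcal H_\lambda\subset\mathcal H_\mu$. Define
$$v_1=u+\sum_{j\notin\mathcal H_\mu}\alpha_j,\qquad v_2=\sum_{j\in\mathcal H_\mu\setminus\mathcal H_\lambda}\alpha_j,\qquad v_3=\sum_{j\in\mathcal H_\lambda}\alpha_j.$$
For $q\in\{1,1+\theta\}$, take $a^q=q^{-1}v_1+v_2+qv_3$ and
$$K^q=\{cJ(\mu)+1-q^{-2}\}v_1v_1^\top+(1-q^{-1})(v_1v_2^\top+v_2v_1^\top)+cJ(\lambda)v_2v_2^\top.$$
This matrix is positive semidefinite, because $(1-q^{-1})^2\le\theta^2=c^2J(\lambda)J(\mu)$.

Since $1-q^{-2}\le2\theta\le2cJ(\mu)$, the sum in Identification Condition 1(i) is at most $3cJ(\mu)\|v_1\|_b^2+cJ(\lambda)\|v_2\|_b^2$. By (6), it is at most 1 with probability at least $29/30$ when $c$ is small.

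The conditional covariance of $y$ is $\varepsilon^2I+\sum_{k,l}R^q_{kl}v_kv_l^\top$, where
$$R^q=\begin{pmatrix}1+cJ(\mu)&1&1\\1&1+cJ(\lambda)&q\\1&q&q^2\end{pmatrix}\succeq0.$$
Only the $(2,3)$, $(3,2)$ and $(3,3)$ entries depend on $q$. After division by $\varepsilon$, Lemma 3 and (6) give
$$\mathrm{TV}^2\le C\theta^2\Big\{n\,\frac\lambda{J(\lambda)}\,\frac\mu{J(\mu)}+\frac\lambda{J(\lambda)}\Big\}\le Cc^2.$$
The entry $u^\top K^qu$ is nonrandom under each hypothesis. Its two values differ by $1-(1+\theta)^{-2}\ge\theta$ when $c\le1/2$.

*Conclusion.* In both constructions, $\|\Pi_ja\|^2\ge\|\alpha_j\|^2/4$ and $1/4\le\|a\|^2\le5+4\sum_j\|\alpha_j\|^2$. For large $M_0$, each prior thus gives probability at least $9/10$ to $\mathcal P(g)$.

Choose $c$ so that $\mathrm{TV}\le1/10$. Under one of the two mixtures, any estimator misses the relevant entry by at least $\theta/2$ with probability at least $(1-\mathrm{TV})/2$. The supremum of this probability over $\mathcal P(g)$ is therefore at least $9/20-1/10>1/3$. ∎

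### Proof of Corollaries 1 and 2

One of $\lambda$ and $1/(n\lambda)$ is at most $n^{-1/2}$. Hence
$$J(n^{-1/2})\le\rho_2\le\sqrt{J(n^{-1/2})},\qquad \rho_1\le\sqrt{J(n^{-1/2})}.$$
With Theorems 1 and 2, this proves Corollary 1(i). Part (ii) follows from Theorem 2 and $\bar\rho\le\rho_1+\sqrt n\rho_1^2$.

For Corollary 2(i), (1) gives
$$\beta_j^2\asymp2^{-2j(s-t)},\qquad \nu_j^2\asymp2^{2jt}/p+2^{j(4t+1)}/(np^2).$$
The first sequence decreases geometrically and the second increases geometrically. The sum defining $1/J$ is therefore of the order of its largest term. This term occurs at
$$2^j\asymp\min\{p,\ (p/\lambda)^{1/(2s)},\ (np^2/\lambda)^{1/(2s+2t+1)}\}.$$
Uniformly in $\lambda\in[1/n,1]$, it follows that
$$J(\lambda)\asymp p^{-2(s-t)}+(\lambda/p)^{(s-t)/s}+\{\lambda/(np^2)\}^{2(s-t)/(2s+2t+1)}.$$
Taking $\lambda=1/n$ shows that $n^{-1/2}+\rho_1$ has the stated order.

The product $J(\lambda)J\{1/(n\lambda)\}$ is comparable to a sum of nine powers of $\lambda$, each largest at an endpoint. Hence $\rho_2\lesssim\rho_1\sqrt{J(1)}\lesssim\rho_1p^{-\delta}$ for some $\delta>0$. Since $\rho_1\gtrsim p^{-(s-t)}$, we obtain $\rho_2\log(e/\rho_2)\lesssim\rho_1$, and the two bounds match. The root-$n$ threshold follows by comparing each term with $n^{-1/2}$.

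For Corollary 2(ii), we have $J(\lambda)\asymp\min(1,\lambda\nu_1^2)$ with $\nu_1^2=1/\omega+d_1/(n\omega^2)$. Thus $\rho_2\gtrsim\min(1,\nu_1^2/\sqrt n)$ and $\bar\rho\lesssim(\nu_1+\nu_1^2)/\sqrt n$. The risk of $\hat K$ is also at most 3. ∎

### Proof of Theorem 3

Replacing $g_j$ by $\lambda_{\min}(A^\top\Pi_jA)$ can only decrease $J_g$ and $\bar\rho$, so we assume equality. Below, $C'$ depends on $M$ and $\alpha$, but not on the choice of $C_\alpha$.

Each $h=h_{j\lambda}$ is increasing and satisfies $h(wq)\le w^2h(q)$ for $w\ge1$. Consequently $h(q+q')\le4h(q)+4h(q')$. We also have
$$h(q)\le\min\Big\{\frac q{b_j^2+\lambda\varepsilon^2},\ \frac{nq^2}{\lambda d_j\varepsilon^4}\Big\}.$$

Apply Lemma 1 to $S_1$, $S_2$ and $D=\Pi_j$, and put $k_j=\operatorname{tr}(\Pi_jK)$. The error term of that lemma can be written as
$$\Delta^{(j)}=X_j(k_j+\varepsilon^2/n)+X_j'(k_j+\varepsilon^2\sqrt{d_j}/n),\qquad \mathbb EX_j+\mathbb EX_j'^2\le C.$$
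The properties of $h$ give, for every $\lambda$ and with $0/0=0$,
$$h_{j\lambda}(\Delta^{(j)})\le C(1+X_j+X_j'^2)\Big(\frac{k_j}{b_j^2}+\frac1{n\lambda}\Big).$$
Recall that $\sum_jk_j/b_j^2\le1$ and $n\ge C_\alpha$. By Markov's inequality, with probability at least $1-\alpha/2$ the event of Lemma 1 holds and
$$\sum_jh_{j\lambda}(\Delta^{(j)})\le C'\Big(1+\frac m{n\lambda}\Big)\quad\text{for all }\lambda\in[1/n,1].\tag{7}$$
We work on this event. Moreover,
$$\frac m{n\lambda}\le\frac{mJ_g(1/n)}{J_g(\lambda)}\le\frac{C_\alpha^{-2}}{J_g(\lambda)}.\tag{8}$$

Write $\hat g=\hat g^{(r)}$. Lemma 1(i) gives $\hat g_j\le C(g_j+\Delta^{(j)})$ and $g_j\le C(\hat g_j+\Delta^{(j)})$. With (7), it follows that
$$\frac1{J_{\hat g}(\lambda)}\le\frac{C'}{J_g(\lambda)}+\frac{C'm}{n\lambda},\qquad \frac1{J_g(\lambda)}\le\frac{C'}{J_{\hat g}(\lambda)}+\frac{C'm}{n\lambda}.$$
For large $C_\alpha$, (8) absorbs the last terms. Hence $J_{\hat g}$ and $J_g$ agree within a factor $C'$ on $[1/n,1]$. In particular, $J_{\hat g}(1/n)\le1/\Upsilon$.

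For $k>r$, Lemma 1(i) and (7) give $1/J_{\hat g^{(k)}}(1/n)\le1+C'(1+m)<\Upsilon$. Thus $\hat r=r$.

Next we check validity. For each $j$, either $\hat g_j\le2Cg_j$ or $\hat g_j\le2C\Delta^{(j)}$. Hence
$$\frac1{J_{\hat g}(\lambda)}\le1+2C\sum_j\varphi_{j\lambda}(\hat g_j)\,g_j+C'\Big(1+\frac m{n\lambda}\Big).$$
The sum is at most $\lambda_{\min}(A^\top D_\lambda A)$, with $D_\lambda$ computed from $\hat g$. By (8), the term in $m$ can again be absorbed. So $\hat g$ is $(1/C')$-valid.

The value of $\bar\rho$ computed from $\hat g$ is at most $C'$ times that computed from $g$. Apply Proposition 1 conditionally on the first two subsamples, and then Markov's inequality. With overall probability at least $1-3\alpha/4$,
$$\min(1,\|\hat K-\tilde K\|_F)\le C'(\bar\rho+1/n).\tag{9}$$
The theorem follows from (2), Markov's inequality and $\|\hat K-K\|_F\le3$. ∎

### Proof of Theorem 4

Here $\bar\rho\le\rho_1+\sqrt n\rho_1^2=o(n^{-1/2})$. Proposition 1, or (9) in the adaptive case, gives $\|\hat K-\tilde K\|_F=o_p(n^{-1/2})$ for each permutation. The six matrices $\tilde K$ average to $K^{\rm or}$. ∎

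## Appendix B

**Proposition 1.** Let Assumptions 1 and 2 and Identification Condition 1(i) hold. Run Algorithm 1 with the true $r$ and a nonrandom $\kappa$-valid input $g$. Then
$$\mathbb E\min(1,\|\hat K-\tilde K\|_F)\le C(\bar\rho+1/n),$$
where $C$ depends only on $M$ and $\kappa$.

*Proof.* We may assume that $\rho_1^2\le\kappa/2$, since otherwise the claim is trivial. Events of probability at most $C(\rho_1+1/n)$ may be discarded.

*Step 1: the pilot and the filters.* Apply Lemma 1 to $S_3$, $S_4$ and $D=D_{1/n}$. Validity gives $\tau\ge\kappa/(2\rho_1^2)$, and (4) gives $\mathbb E\Delta\le C/\rho_1$. Outside a discarded event, we therefore have $\sigma_r(A^\top V)\ge1/(2\sqrt M)$.

Lemma 2 now applies. Outside another discarded event, it provides filters $\bar W_\lambda$ with $A^\top\bar W_\lambda=I_r$, and quantities $w_\lambda$ with second moments at most $CJ(\lambda)$. For $\lambda\le1$, the definition of $w_\lambda$ gives
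$$\operatorname{tr}(\bar W_\lambda^\top K\bar W_\lambda)\le w_\lambda^2,\qquad \operatorname{tr}\{\bar W_\lambda^\top(K+\varepsilon^2I)\bar W_\lambda\}\le w_\lambda^2/\lambda.\tag{10}$$

*Step 2: the last subsample.* On the sixth subsample, put $\Sigma=\hat{\mathbb E}ff^\top$ and $Z=\hat{\mathbb E}zf^\top$. By (2) and (10), $\mathbb E\|Z\|_F^2\le C/n$, and conditionally on the filters,
$$\mathbb E\|Z^\top\bar W_\lambda\|_F^2\le Cw_\lambda^2/(n\lambda).$$
By (2), (5) and Markov's inequality, we may discard the event on which any of the following fails:
$$\|\Sigma-I\|\le\tfrac12,\qquad \|Z\|\le1,\qquad \|\tilde K\|_F\le\tfrac32,\qquad \max_{\lambda\in\Lambda}\|Z^\top\bar W_\lambda\|\le\tfrac14.$$
Completing the square gives
$$S_6=\check A\check A^\top+\Gamma,\qquad \check A=A\Sigma^{1/2}+Z\Sigma^{-1/2},\qquad \Gamma=\tilde K-Z\Sigma^{-1}Z^\top.$$
The matrix $\check A^\top\bar W_\lambda=\Sigma^{-1/2}(\Sigma+Z^\top\bar W_\lambda)$ has an inverse of norm at most 5.

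The output of Algorithm 1 does not change when each filter is multiplied on the right by an invertible matrix. We may therefore use $\check W_\lambda=\bar W_\lambda(\check A^\top\bar W_\lambda)^{-1}$, for which
$$S_6\check W_\lambda=\check A+\Gamma\check W_\lambda,\qquad \check W_\mu^\top S_6\check W_\lambda=I_r+\check W_\mu^\top\Gamma\check W_\lambda.\tag{11}$$

*Step 3: a single link.* Write $\Gamma=K+(\tilde K-K)-Z\Sigma^{-1}Z^\top$. We bound the first part by (10), and the other two by (2) and (10). Conditionally on the filters, and on the retained event, the expectations of $\|\Gamma\check W_\lambda\|_F$ and $\|\check W_\mu^\top\Gamma\check W_\lambda\|_F$ are at most
$$Cw_\lambda\quad\text{and}\quad Cw_\mu w_\lambda\{1+(n\lambda\mu)^{-1/2}\}.$$
By the Cauchy–Schwarz inequality, the unconditional expectations on the retained event are at most
$$C\sqrt{J(\lambda)}\quad\text{and}\quad C\sqrt{J(\mu)J(\lambda)}\,\{1+(n\lambda\mu)^{-1/2}\}.\tag{12}$$

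*Step 4: the chain.* Let $\delta$ be the sum of $\|\Gamma\check W_{\lambda_0}\|_F$ and of $\|\check W_\mu^\top\Gamma\check W_\lambda\|_F$ over the $2\ell+1$ pairs
$$(\mu_k,\lambda_k),\quad(\mu_k,\lambda_{k+1})\quad(0\le k<\ell),\qquad(\lambda_\ell,\lambda_\ell).$$
We bound its expectation on the retained event by (12).

For the first ladder in Algorithm 1, the bound is $C(\rho_1+\sqrt n\rho_1^2)$.

For the second ladder, $J(\lambda_0)\le2\max(\rho_1,\rho_2)^2$. Every pair has $n\lambda\mu\ge1$ and $J(\mu)J(\lambda)\le2\rho_2^2$. If $\ell\ge1$, then $J(\lambda_0)>\rho_2^2$, so $2^\ell=J(n^{-1/2})/J(\lambda_0)\le1/\rho_2$. The bound is therefore $C\{\rho_1+\rho_2\log(e/\rho_2)\}$.

In either case, the expectation of $\delta$ on the retained event is at most $C\bar\rho$.

Suppose that $\delta\le1/4$. By (11), all the inverses in Algorithm 1 exist. Any product of the $r\times r$ factors, each used at most once, is within $e^{2\delta}-1$ of the identity. Hence
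$$\big\|L_\ell(\check W_{\lambda_\ell}^\top S_6\check W_{\lambda_\ell})^{-1}L_\ell^\top-\check A\check A^\top\big\|_F\le C\delta.$$
Before truncation, the estimator is thus within $C(\delta+\|Z\|_F^2)$ of $\tilde K$. When this quantity is at most $1/2$, no truncation occurs. On the retained event we conclude that
$$\min(1,\|\hat K-\tilde K\|_F)\le C(\delta+\|Z\|_F^2).$$
Taking expectations completes the proof. ∎

## Appendix C

In Lemmas 1 and 2, for a nonrandom $D\succeq0$, we put $H=A^\top DA$ and $\tau=\lambda_{\min}(H)$. We write $D^{1/2}A=QH^{1/2}$, where $Q^\top Q=I_r$.

**Lemma 1.** Let $S=\hat AA^\top+N$ and $S'=\hat A'A^\top+N'$ come from different subsamples, and let $T=SDS'$. There are random variables $\Delta_1,\Delta_2\ge0$ with
$$\mathbb E\Delta_1\le C\Big\{\operatorname{tr}(DK)+\frac{\varepsilon^2}n\|D\|\Big\},\qquad \mathbb E\Delta_2^2\le C\Big\{\operatorname{tr}(DK)+\frac{\varepsilon^2}n\|D\|_F\Big\}^2,$$
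for which the following statements hold, with $\Delta=\Delta_1+\Delta_2$, on the event that $\|\hat A-A\|$ and $\|\hat A'-A\|$ are at most $1/(8\sqrt M)$.

(i) $\sigma_{r+1}(T)\le\Delta$, $\ \sigma_r(T)\le C(\tau+\Delta)$, and $\tau\le C\{\sigma_r(T)+\Delta\}$.

(ii) If $\Delta<c\tau$, the matrix $V$ of the $r$ leading left singular vectors of $T$ satisfies $\sigma_r(A^\top V)\ge1/(2\sqrt M)$.

*Proof.* Put $L=SD^{1/2}Q=\hat AH^{1/2}+ND^{1/2}Q$, and define $L'$ in the same way from $S'$. With $\tilde D=D^{1/2}(I-QQ^\top)D^{1/2}$, we have
$$T=LL'^\top+N\tilde DN'^\top.$$
Define
$$\Delta_1=\|ND^{1/2}Q\|_F^2+\|N'D^{1/2}Q\|_F^2,\qquad \Delta_2=\|N\tilde DN'^\top\|_F.$$
The bound on $\mathbb E\Delta_1$ follows from (3). Let $\Theta=\mathbb EN^\top N$. Independence, $0\preceq\tilde D\preceq D$ and (3) give
$$\mathbb E\Delta_2^2=\operatorname{tr}(\tilde D\Theta\tilde D\Theta)\le C\,\|D^{1/2}(K+\varepsilon^2I/n)D^{1/2}\|_F^2,$$
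which proves the bound on $\mathbb E\Delta_2^2$.

Since $LL'^\top$ has rank at most $r$, we have $\sigma_{r+1}(T)\le\Delta_2$. Let $v$ be a unit eigenvector of $H$ for the eigenvalue $\tau$. The matrix $L(I-vv^\top)L'^\top$ has rank at most $r-1$, so
$$\sigma_r(T)\le\|Lv\|\,\|L'v\|+\Delta_2\le C(\tau+\Delta).$$

The last inequality in (i) is trivial unless $\Delta<c\tau$. In that case write $L=\tilde AH^{1/2}$ and $L'=\tilde A'H^{1/2}$. For small $c$, both $\tilde A$ and $\tilde A'$ are within $1/(4\sqrt M)$ of $A$. Hence $\sigma_r(T)\ge9\tau/(16M)-\Delta$, which completes (i).

Furthermore,
$$\|(I-VV^\top)\tilde AH\tilde A'^\top\|\le\sigma_{r+1}(T)+\Delta_2\le2\Delta.$$
Thus $\|(I-VV^\top)\tilde A\|\le C\Delta/\tau$, which is at most $1/(4\sqrt M)$ for small $c$. It follows that $\|(I-VV^\top)A\|\le1/(2\sqrt M)$, and (ii) follows from Assumption 2. ∎

**Lemma 2.** Let $g$ be $\kappa$-valid. Fix $V$ with orthonormal columns and $\sigma_r(A^\top V)\ge1/(2\sqrt M)$. There is an event $\mathcal E$ of probability at least $1-C(\rho_1+1/n)$ on which $A^\top W_\lambda$ is invertible for all $\lambda\in\Lambda$. Moreover, the quantities
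$$\bar W_\lambda=W_\lambda(A^\top W_\lambda)^{-1},\qquad w_\lambda=\|(K+\lambda\varepsilon^2I)^{1/2}\bar W_\lambda\|_F$$
satisfy $\mathbb E(w_\lambda^2\,1_{\mathcal E})\le CJ(\lambda)$. The constants depend on $M$ and $\kappa$.

*Proof.* By symmetry, $S_5=A\hat A^\top+N^\top$. Except with probability $C/n$, we have $\|\hat A-A\|\le1/(16\sqrt M)$. Then $R=\hat A^\top V$ is invertible, and $U=VR^{-1}$ satisfies $\|U\|\le4\sqrt M$ and $\|A^\top U-I\|\le1/4$.

Fix $\lambda\in\Lambda$, and put $D=D_\lambda$ and $G=H+\gamma I$. By validity, $\tau+\gamma\ge\kappa/J(\lambda)$. We have
$$W_\lambda R^{-1}=DA+DN^\top U+\gamma U.$$
Therefore $\Omega=G^{-1/2}A^\top W_\lambda R^{-1}G^{-1/2}$ satisfies
$$\|\Omega-I\|\le\frac{4\sqrt M\,\{\|KD^{1/2}Q\|+\|(N-K)D^{1/2}Q\|\}}{\sqrt{\tau+\gamma}}+\frac14.$$
By (4), $\|KD^{1/2}Q\|\le1$. This term contributes at most $1/4$, since $\gamma=256M$.

By (3) and (4), $\mathbb E\|(N-K)D^{1/2}Q\|_F^2\le C/(n\lambda)$. This term contributes more than $1/4$ with probability at most $CJ(\lambda)/(n\lambda)$. By (5), we obtain an event $\mathcal E$ of the stated probability on which $\|\Omega-I\|\le3/4$ for all $\lambda\in\Lambda$.

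On $\mathcal E$ we have $\bar W_\lambda=W_\lambda R^{-1}G^{-1/2}\Omega^{-1}G^{-1/2}$. With $F=(K+\lambda\varepsilon^2I)^{1/2}$, it follows that
$$w_\lambda\le C\sqrt{J(\lambda)}\,\Big\{\|FDAG^{-1/2}\|_F+\gamma\|FUG^{-1/2}\|_F+\sqrt{J(\lambda)}\,\|NDF\|_F\Big\}.$$
The first term in braces is at most $\sqrt r$, because $\|FD^{1/2}\|\le1$ by (4). The second is at most $C$. For the third, $DF^2D\preceq D$, so (3) and (4) give
$$\mathbb E\|NDF\|_F^2\le C\Big\{\operatorname{tr}(DK)+\frac{\varepsilon^2}n\operatorname{tr}(D^2K)+\frac{\lambda\varepsilon^4}n\|D\|_F^2\Big\}\le\frac C{J(\lambda)}.\qquad∎$$

**Lemma 3.** Let $a_k\sim N(\bar a_k,c_k)$, $k=1,\dots,p$, be independent, where $c_k\ge0$. Put $\eta_k=\bar a_k^2+nc_k^2$. Let $R^0$ and $R^1$ be nonrandom positive semidefinite $p\times p$ matrices with diagonal entries at most 4, and put $E=R^1-R^0$. For $t\in\{0,1\}$, let $P^t$ be the joint law of $n$ vectors which, given $a$, are independent
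$$N\big(0,\ I+(a_kR^t_{kl}a_l)_{k,l}\big).$$
Then, for a numerical constant $C$,
$$\mathrm{TV}(P^0,P^1)^2\le C\Big(n\sum_{k,l}E_{kl}^2\,\eta_k\eta_l+\sum_kE_{kk}^2\,\eta_k\Big).$$

*Proof.* For $t\in[0,1]$, put $Y_{ki}=a_kZ_{ki}+\Xi_{ki}$. Here $Z$ has independent $N(0,R^0+tE)$ columns, $\Xi$ has independent standard normal entries, and $a$, $Z$ and $\Xi$ are independent.

Let $T$ be a smooth compactly supported function with $|T|\le1$. Such functions suffice to compute the total variation distance. Write $\partial_{ki}=\partial/\partial Y_{ki}$. Gaussian interpolation gives
$$\frac d{dt}\mathbb ET(Y)=\frac12\sum_{k,l}E_{kl}\sum_i\mathbb E\{a_ka_l\,\partial_{ki}\partial_{li}T(Y)\}.$$

On functions of $Y$, differentiation in $a_k$ acts as $\sum_iZ_{ki}\partial_{ki}$. We integrate by parts in $a_k$ and then in $a_l$. The derivative becomes $\frac12\mathbb E\{\mathcal Q_Z(\partial)T(Y)\}$, where $\mathcal Q_Z$ is the polynomial
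$$\mathcal Q_Z(\zeta)=\sum_{k,l}E_{kl}\,(\psi_k\psi_l+c_k1_{k=l})\sum_i\zeta_{ki}\zeta_{li},\qquad \psi_k=\bar a_k+c_k\sum_iZ_{ki}\zeta_{ki}.$$

Write $\mathcal Q_Z=\sum_\alpha q_\alpha\zeta^\alpha$, with $\alpha$ a multi-index. Given $a$ and $Z$, integration by parts in $\Xi$ replaces $\partial^\alpha$ by multiplication by the Hermite polynomial $\mathrm{He}_\alpha(\Xi)$. These polynomials are orthogonal, with $\mathbb E\,\mathrm{He}_\alpha^2=\alpha!$. Therefore
$$\big|\mathbb E\{\mathcal Q_Z(\partial)T(Y)\}\big|^2\le\mathbb E\sum_\alpha\alpha!\,q_\alpha^2=\mathbb E|\mathcal Q_Z(\zeta)|^2.$$
In the last expression, the $\zeta_{ki}$ are independent standard complex normal variables, independent of $Z$. Their monomials are orthogonal and satisfy $\mathbb E|\zeta^\alpha|^2=\alpha!$.

Every monomial in the $(k,l)$ summand of $\mathcal Q_Z$ involves exactly the rows $k$ and $l$ of $\zeta$. Summands belonging to different unordered pairs are thus orthogonal.

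The variables $\zeta_{ki}\zeta_{li}$, $i=1,\dots,n$, are independent and centred, also when $k=l$. Hence $\mathbb E|\sum_i\zeta_{ki}\zeta_{li}|^4\le Cn^2$. Since $\operatorname{var}Z_{ki}\le4$, we also have $\mathbb E|\psi_k|^8\le C\eta_k^4$. Hölder's inequality gives
$$\mathbb E\Big|\psi_k\psi_l\sum_i\zeta_{ki}\zeta_{li}\Big|^2\le Cn\,\eta_k\eta_l.$$
Finally, $\mathbb E|c_k\sum_i\zeta_{ki}^2|^2=2nc_k^2\le2\eta_k$. Summing over the pairs and integrating over $t\in[0,1]$ proves the lemma. ∎
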